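# A Direct-Sum Theorem for Interpolating Experts and Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, He and Zhang studied bandits whose arms form $K$ groups of sizes $m_1,\dots,m_K$, where a pull reveals the losses of a whole group. They proved that the minimax regret is $\Theta\big(\sqrt{T\sum_k\log(m_k+1)}\big)$. We show that this additivity is a general law. Let each group be an arbitrary online decision problem, with its own loss class and feedback, in which the player sees at least the loss it incurs. For all such groups and all horizons, the minimax pseudo-regret against adaptive adversaries is
$$\Theta\Big(\min\{T,\sqrt{KT}\}+\max_{T_1+\dots+T_K\le T}\sum_k r_k^+(T_k)\Big)$$
with universal constants. Here $r_k^+$ is the minimax regret of group $k$ alone when the player may pass at a posted price. Under a growth condition, it can be replaced by the ordinary minimax regret of the group. For example, groups of Littlestone dimensions $d_k$ have regret $\Theta\big(\min\{T,\sqrt{T\sum_k(1+d_k)}\}\big)$.

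For oblivious adversaries we prove the same formula for a family that strictly contains the original problem, and we show that it can fail by a polynomial factor in general.

## 1 Introduction

In an online decision problem, a player repeatedly chooses an arm and suffers its loss. Its regret after $T$ rounds is its expected excess loss over a fixed arm. The optimal regret depends on the feedback. With $N$ arms it is $\Theta(\sqrt{T\log N})$ if all losses are revealed [CL06], and $\Theta(\sqrt{NT})$ if only the incurred loss is revealed [ACFS02, AB09].

Chen, He and Zhang [CHZ23] connected the two cases through the problem $\mathbf m$-MAB, in which $K$ expert problems stand side by side and the player visits one per round. Their tight rate $\sqrt{T\sum_k\log(m_k+1)}$ is the largest value of $\sum_k\sqrt{T_k\log(m_k+1)}$ over all divisions of the horizon among the groups.

In this form, the theorem makes sense for any $K$ learning problems. Its proof, however, is specific to unstructured experts. The upper bound uses the formula for exponential weights, and the lower bound uses independent coins. The bound is also far from tight when a group has many arms with related losses.

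In this paper we prove the theorem for arbitrary groups. Both of our bounds treat the groups as black boxes, and neither loses a logarithmic factor.

### 1.1 Main Results

Formal definitions are in Section 2. In the *sum* of $K\ge2$ groups, the player pulls one arm of one group per round, and the adversary may add a common offset to the losses within each group. We write $R(T)$ and $R^{\rm obl}(T)$ for the minimax regret of the sum against adaptive and oblivious adversaries.

Let $r_k(n)$ be the minimax regret of group $k$ alone over $n$ rounds. Let $r_k^+(n)$ be the same quantity when the player may pass, paying a posted price and observing nothing. For functions $f=(f_1,\dots,f_K)$, put
$$\mathcal M_T(f)=\max\Big\{\sum_k f_k(T_k):T_k\in\mathbb Z_{\ge0},\ \sum_kT_k\le T\Big\},\qquad D=\min\{T,\sqrt{KT}\}.$$

**Theorem 1.** For any $K\ge2$ groups and any $T\ge1$,
$$\max\Big\{\frac{\mathcal M_T(r^+)}8,\ \frac D{20}\Big\}\le R(T)\le6\,\mathcal M_T(r^+)+O(D),$$
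where the hidden constant is universal.

The next theorem bounds the cost of the option to pass.

**Theorem 2.** For every group and every $n\ge1$,
$$r(n)\le r^+(n)\le10\sum_{s=1}^n\frac{r(s)}s+15\sqrt n .$$

**Corollary 3.** The following hold at every horizon.

1. If $\sum_{s\le n}r_k(s)/s=O(r_k(n)+\sqrt n)$ uniformly in $k$ and $n$, then $R(T)=\Theta(D+\mathcal M_T(r))$.
2. If $r_k(n)=\Theta(\min\{n,d_k^{1-\gamma}n^\gamma\})$ uniformly, with $d_k\ge1$ and $\gamma\in[\frac12,1]$, then $R(T)=\Theta\big(\min\{T,(\sum_kd_k)^{1-\gamma}T^\gamma\}\big)$.
3. Suppose a pull reveals all losses of its group, and each group's set of loss vectors is closed under $\ell\mapsto\mathbf 1-\ell$. Then $R(T)=\Theta(D+\mathcal M_T(\mathfrak R))$, where $\mathfrak R_k$ is the sequential Rademacher complexity of group $k$.
4. In particular, for groups of binary classifiers with Littlestone dimensions $d_k$,
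$$R(T)=\Theta\Big(\min\Big\{T,\sqrt{T\textstyle\sum_k(1+d_k)}\Big\}\Big).$$

All upper bounds also apply to $R^{\rm obl}$, the quantity studied in [CHZ23]. They are tight in that model for the following family. A *box group* has full feedback within the group and widths $1\ge\sigma_1\ge\dots\ge\sigma_m\ge0$. The loss of arm $j$ is any number in $[\frac{1-\sigma_j}2,\frac{1+\sigma_j}2]$.

**Theorem 4.** For box groups and every $T$, both $R^{\rm obl}(T)$ and $R(T)$ are $\Theta(D+\mathcal M_T(\rho))$, where
$$\rho_k(n)=\max_j\ \sigma_{k,j}\min\big\{n,\sqrt{n\log(j+1)}\big\}.$$

Taking all widths equal to one recovers both regret bounds of [CHZ23] for $\mathbf m$-MAB. For general groups, the lower bound in Theorem 1 needs an adaptive adversary.

**Theorem 5.** For infinitely many $T$ there are groups of binary classifiers with $R(T)=\Omega(T)$ and $R^{\rm obl}(T)=O(T^{9/10}\sqrt{\log T})$.

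We do not determine $R^{\rm obl}$ for arbitrary groups. The table summarizes the tight bounds.

| Groups | Adversary | Minimax regret | Reference |
|---|---|---|---|
| Unrestricted experts | oblivious | $\sqrt{T\sum_k\log(m_k+1)}$, large $T$ | [CHZ23] |
| Boxes | either | $D+\mathcal M_T(\rho)$ | Theorem 4 |
| Symmetric classes, full feedback | adaptive | $D+\mathcal M_T(\mathfrak R)$ | Corollary 3 |
| Arbitrary | adaptive | $D+\mathcal M_T(r^+)$ | Theorem 1 |

### 1.2 Overview of Technique

#### 1.2.1 Upper bounds

An ordinary bandit algorithm chooses group $k$ with some probability $P_k$. The difficulty is that a rarely chosen group learns slowly, so it may look bad while containing the best arm.

We advance the learner of group $k$ at a fixed rate $q_k$, even when $P_k$ is much smaller. This is possible because passing needs no feedback: we post a price at which the learner plays with probability $P_k/(P_k+q_k)$. The bandit algorithm is shown a blend of this price and the true loss. The learner's guarantee against its arms shows that the blend is not too large. Its guarantee against passing pays for the difference between the blend and the true loss.

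#### 1.2.2 Lower bounds

Every group runs its own least favourable instance, which stays frozen while the group is not pulled. We choose offsets so that the hidden comparator of each unfinished instance gains at a constant rate, while the player pays for every step it advances. The player must therefore finish each instance with constant probability, and the payments add up. No change of measure is needed.

### 1.3 Organization of the Paper

Section 2 contains the definitions and two general lemmas. Section 3 proves the upper bound of Theorem 1 and Theorem 2. Section 4 proves the lower bound and Corollary 3. Section 5 treats oblivious adversaries.

### 1.4 Related Works

The closest work is [CHZ23], which builds on the two-stage mirror descent of He and Zhang [HZ22]. Eldowa et al. [EECC23] obtained $O(\sqrt{\alpha T(1+\log(N/\alpha))})$ for undirected strongly observable feedback graphs with independence number $\alpha$. These papers concern unrestricted loss vectors.

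Algorithms that combine bandit learners were developed by Agarwal et al. [ALNS17] and Foster et al. [FGMZ20]. They assume that each learner's regret degrades in a prescribed way under importance weighting. Theorem 1 has no such hypothesis, and its lower bound holds for every tuple of problems. Our proof of Theorem 2 uses their idea of creating negative regret for a neglected learner.

Decoupling arms through a price for passivity goes back to Whittle [Whi88]. Passing without feedback is the structure of apple tasting [HLL00].

## 2 Preliminaries

### 2.1 Groups and Their Sum

A *group* $G$ consists of a finite set $A$ of arms, a set $X$ of outcomes, a loss $\ell:A\times X\to[0,1]$, and an arbitrary signal function $\Phi$ on $A\times X$. In each round the adversary chooses $x_t$ as a function of the player's earlier moves. The player pulls $a_t$ and sees $\ell(a_t,x_t)$ and $\Phi(a_t,x_t)$.

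An algorithm maps each history to a distribution over moves. Its regret against a comparator $\pi\in A$ is the pseudo-regret
$$\mathbb E\sum_t\big(\ell(a_t,x_t)-\ell(\pi,x_t)\big).$$
The minimax regret $r(n)$ is the infimum over algorithms of the supremum over adversaries and comparators. Thus $0\le r(n)\le n$. The supremum does not change if the adversary and the comparator are drawn jointly at random before play. An adversary is *oblivious* if it ignores the player's moves.

In the *sum* of $G_1,\dots,G_K$, the adversary chooses an outcome $x_k$ and an offset $c_k\in[0,2]$ for every group in each round. Pulling arm $a$ of group $k$ costs $\ell_k(a,x_k)+c_k$. It reveals $c_k$ and the feedback of $G_k$. Every arm of every group is a comparator.

Offsets prevent a group from being irrelevant merely because its losses are always high. Upper bounds remain valid without them. For $\mathbf m$-MAB, and for any disjoint union of feedback graphs with self-loops, they change the minimax regret by a factor of at most $3$, since $(\ell+c)/3$ is again a legal loss.

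### 2.2 The Game with Passing

In the game $G^+$, the adversary also chooses a price $p_t\in[0,1]$, which is shown before the player moves. There is one additional move, *pass*, which costs $p_t$ and reveals nothing. It is also a comparator. We write $r^+(n)$ for the minimax regret of $G^+$.

Call an arm $\pi$ *efficient* if it minimizes the expected loss under some finitely supported law $\nu_\pi$ on $X$. In $G^+$, pass also counts as efficient. The next two lemmas hold for $G$, and for $G^+$ with $r^+$ in place of $r$.

**Lemma 6.**

(a) For every arm, some mixture of efficient arms has no larger loss on any outcome.

(b) For every $n$, an optimal algorithm exists. For every $\delta>0$, there is a finitely supported prior on pairs (deterministic adversary, efficient comparator) under which every algorithm has regret at least $r(n)-\delta$.

*Proof.* (a) Let $C$ be the convex hull of the loss vectors. For $v\in C$, every arm minimizing $v$ is efficient. By Sion's minimax theorem [Sio58], with $w$ ranging over mixtures of efficient arms,
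$$\min_w\sup_{v\in C}\big(\langle w,v\rangle-v(a)\big)=\sup_{v\in C}\min_w\big(\langle w,v\rangle-v(a)\big)\le0 .$$

(b) We argue as in [LS19]. Describe an algorithm by listing, for every history ending in a move, the product of the probabilities of its moves. These lists form a compact convex subset of a product of intervals. Against a fixed deterministic adversary and comparator, the regret is a linear function of finitely many coordinates. By (a), efficient comparators suffice. Sion's theorem gives both claims. ∎

An *$n$-copy* is an optimal algorithm for horizon $n$, restarted after every $n$ steps.

**Lemma 7.** Let an $n$-copy be consulted a bounded random number $\tau$ of times within a larger random process. Suppose each consultation and its outcome are decided before the copy moves, and the move has the prescribed law given everything earlier. Then the expected regret over these steps, against any fixed comparator, is at most $r(n)\,\mathbb E\lceil\tau/n\rceil$.

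*Proof.* By Lemma 6(a), we may assume that the comparator $\pi$ is efficient. Condition on the past at the start of a block of $n$ steps. The surrounding process is a randomized adaptive adversary for this block.

If the process stops early, complete the block as follows. If $\pi$ is an arm, use independent outcomes from $\nu_\pi$, with price $1$ in $G^+$. If $\pi$ is pass, use price $0$. The added steps have nonnegative expected regret. Hence each started block contributes at most $r(n)$ in conditional expectation. ∎

## 3 The Upper Bounds

### 3.1 The Algorithm

If $K>T$, then $R(T)\le3T=3D$. So assume $K\le T$. Put $H=\mathcal M_T(r^+)$ and
$$n_k=\min\{n\ge1:r_k^+(n)\le nH/T\},\qquad q_k=n_k/T .$$
We have $\sum_k(n_k-1)<T$. Otherwise there would be integers $0\le T_k<n_k$ summing to $T$, and these would give $\sum_kr_k^+(T_k)>H$. Therefore
$$q_k\le1,\qquad\sum_kq_k\le2. \tag{1}$$

Each group keeps an $n_k$-copy for $G_k^+$. We also run a *master*: a $K$-armed bandit algorithm with pseudo-regret $O(\sqrt{KT})$ against adaptive adversaries with losses in $[0,3]$. Such algorithms are given in [AB09, BC12].

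Consider the ordered list of *offers*
$$\bot,\ 0,\ \tfrac1T,\ \tfrac2T,\ \dots,\ 1,\ \top,$$
where $\bot$ has price $0$ and $\top$ has price $1$. Each offer defines a random *trial* from the current state of a copy.

- Under a numerical offer, the copy is shown that price and draws a move. If the move is an arm, the trial *buys* that arm.
- Under $\bot$, the copy is not consulted and nothing is bought.
- Under $\top$, the trial is as under the offer $1$, except that a fixed arbitrary arm is bought if the copy passes.

The probability of buying is $0$ under $\bot$ and $1$ under $\top$. Hence every $z\in[0,1]$ is the buying probability of a mixture of two consecutive offers.

To *record* a trial is to append its price, the copy's move and that move's feedback to the copy's history. Recording a trial under $\bot$ changes nothing. Unrecorded trials are discarded.

**Algorithm 1.** In each round:

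1. **Pricing.** Obtain the master's distribution $P$ and set $z_k=P_k/(P_k+q_k)$. For each $k$, choose a mixture of two consecutive offers with buying probability $z_k$. Let $Q_k$ be the law of the resulting trial, and let $p_k$ be the smaller of the two prices.
2. **Sampling.** For each $k$, draw a trial from $Q_k$ conditioned on buying, and let $a_k$ be the arm bought. If $z_k=0$, take $a_k$ arbitrary. Draw $I\sim P$ and pull $a_I$.
3. **Reporting.** Give the master the loss $L_I$, where
$$L_k=c_k+z_k\,\ell_k(a_k,x_k)+(1-z_k)p_k .$$
4. **Recording.** With probability $1-z_I$, record the trial of group $I$. Then, for each group $k$ with no trial recorded in this round, with probability $q_k(1-z_k)/(1-q_kz_k)$ record a trial drawn from $Q_k$ conditioned on not buying.

The last probability is at most one by (1). Trials that do not buy need no feedback, so Step 4 can be carried out.

### 3.2 Analysis

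The choice of $z_k$ gives
$$P_k(1-z_k)=q_kz_k. \tag{2}$$
Below, $\sum_t$ is a sum over rounds, with the time index suppressed.

**Lemma 8.** For every group $k$ and every arm $\pi$ of it,
$$\mathbb E\sum_t\big(L_k-c_k-\ell_k(\pi,x_k)\big)\le2H,\qquad\mathbb E\sum_tz_k\big(\ell_k(a_k,x_k)-p_k\big)\le2H+1 .$$

*Proof.* Condition on the past and on the current outcomes and offsets. By (2), group $k$ records a buying trial with probability $q_kz_k$. It records a non-buying trial with probability $q_k(1-z_k)$. So it records a trial with probability $q_k$, and the recorded trial has law $Q_k$.

We may regard this trial as drawn first, and the remaining randomness of the round as drawn conditionally on it. Thus Lemma 7 applies to the copy, with $\mathbb E\tau\le q_kT=n_k$. Its regret against any comparator is at most $2r_k^+(n_k)\le2Hq_k$.

Define the cost of a trial as the loss of the arm bought, or as its price if nothing is bought. A trial under $\bot$ has nonpositive regret against every comparator. Any other trial costs at most the loss of the copy's move. So the bound $2Hq_k$ also holds for the recorded trials. Dividing by $q_k$ gives
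$$\mathbb E\sum_t\mathbb E_{Q_k}\big[\text{cost}-\ell_k(\pi,x_k)\big]\le2H,\qquad\mathbb E\sum_t\mathbb E_{Q_k}\big[\text{cost}-\text{price}\big]\le2H .$$
Both claims follow because the price lies in $[p_k,p_k+1/T]$. ∎

*Proof of the upper bound in Theorem 1.* Fix an arm $\pi$ in group $k$. The vector $L\in[0,3]^K$ is determined before $I$ is drawn. Hence
$$\mathbb E\sum_t(L_I-L_k)=O(\sqrt{KT}).$$
The player's loss minus $L_I$ equals $(1-z_I)(\ell_I(a_I,x_I)-p_I)$. By (2), Lemma 8 and (1), the expected sum of these differences is
$$\sum_jq_j\,\mathbb E\sum_tz_j\big(\ell_j(a_j,x_j)-p_j\big)\le4H+2 .$$
Adding the first inequality of Lemma 8 bounds the regret by $6H+O(\sqrt{KT})$. ∎

### 3.3 The Cost of Passing

*Proof of Theorem 2.* If all prices equal $1$, a pass can be replaced by an arbitrary pull whose feedback is ignored. This gives $r(n)\le r^+(n)$.

For the upper bound, put
$$h=\sum_{s=1}^n\frac{r(s)}s,\qquad B=h+\sqrt n,\qquad\lambda=\frac Bn,\qquad J=\min\{j\ge0:2^j\lambda\ge1\}.$$
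For $0\le j\le J$, let
$$s_j=\min\{s\ge1:r(s)\le2^j\lambda s\},\qquad f_j=s_j/n.$$
We have $s_0\le n$, since otherwise $h>\lambda n$. Thus $1\ge f_0\ge\dots\ge f_J=1/n$.

Also $J\le1/\lambda\le\sqrt n$ and $\sum_{j<J}2^j\lambda\le2$. If $s<s_j$, then $2^j\lambda<r(s)/s$. Summing a geometric series for each $s$ gives
$$\sum_{j<J}2^j\lambda s_j\le2+\sum_{s=1}^n\ \sum_{j<J:\,s<s_j}2^j\lambda\le2+2h. \tag{3}$$

**The algorithm.** Keep an $s_j$-copy for $G$ at each level $j$. Keep also a number $b$, initially $1$, and a subsidy $S$, initially $0$. Let $\eta=1/(2\sqrt n)$. In round $t$:

1. Let $j_t$ be the largest $j\le J$ with $S\ge4(2^j-1)B$. Write $f=f_{j_t}$ and $P=b^{-2}$.
2. Draw $a_t$ from copy $j_t$. Pull it with probability $P$, and pass otherwise. After a pull, record the step in that copy with probability $f/P$.
3. With $y_t=\ell(a_t,x_t)-p_t$, set $\hat y_t=y_t\mathbf 1\{\text{pull}\}/P$ and $\tilde b=b+\eta\hat y_t$.
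4. Replace $b$ by the point of $[1,f^{-1/2}]$ nearest to $\tilde b$. Add $\mu_t=(\tilde b-f^{-1/2})_+/\eta$ to $S$.

Levels never decrease, so $f\le P\le1$ throughout. From now on, $S$ denotes the final subsidy.

**Choosing between pulling and passing.** Since $b\le\sqrt n$, we have $|\eta\hat y_t|\le\eta b^2\le b/2$. For $w\in\{0,1\}$, let $\varphi_w(b)=1/b+wb$. Then
$$\varphi_w(\tilde b)\le\varphi_w(b)-\eta(P-w)\hat y_t+2\eta^2\hat y_t^2/b^3 .$$
Raising $\tilde b$ to $1$ does not increase $\varphi_w$. Lowering it to $f^{-1/2}$ increases $\varphi_w$ by at most $\eta\mu_t(f-w)$.

The conditional mean of $\hat y_t^2/b^3$ is at most $1$, and $\varphi_w(1)-\inf\varphi_w\le1$. Summing over rounds therefore gives
$$\mathbb E\sum_t(P-w)y_t\le3\sqrt n+\mathbb E\sum_tf_{j_t}\mu_t-w\,\mathbb ES. \tag{4}$$

We have $\mu_t\le|\hat y_t|\le1/f_{j_t}$. At a level $j<J$, the subsidy grows by at most $4\cdot2^jB$ before the last round at that level. That level thus contributes at most $4\cdot2^j\lambda s_j+1$ to $\sum_tf_{j_t}\mu_t$. Level $J$ contributes at most $1$ in expectation, because $f_J=1/n$ and $\mathbb E|\hat y_t|\le1$. By (3),
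$$\mathbb E\sum_tf_{j_t}\mu_t\le8h+9+\sqrt n. \tag{5}$$

**Regret of the copies.** Fix an arm $\pi$. Each round at level $j$ is recorded with probability $f_j$, independently of the arm drawn. The number $\tau_j$ of recorded steps satisfies $\mathbb E\tau_j\le s_j\Pr[j_n\ge j]$, and it vanishes unless $j_n\ge j$. Lemma 7 gives
$$\mathbb E\sum_{t:\,j_t=j}\big(\ell(a_t,x_t)-\ell(\pi,x_t)\big)\le\frac{2r(s_j)}{f_j}\Pr[j_n\ge j]\le2^{j+1}B\Pr[j_n\ge j].$$
Summing over levels,
$$\mathbb E\sum_t\big(\ell(a_t,x_t)-\ell(\pi,x_t)\big)\le\mathbb E\big[(4\cdot2^{j_n}-2)B\big]\le\mathbb ES+2B. \tag{6}$$

The regret against pass is the left side of (4) with $w=0$. The regret against $\pi$ is the left side of (4) with $w=1$ plus the left side of (6), and the terms $\mathbb ES$ cancel. By (5), both regrets are at most
$$10h+6\sqrt n+9\le10h+15\sqrt n.\qquad∎$$

## 4 Lower Bounds for Arbitrary Groups

### 4.1 The Lower Bound in Theorem 1

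A group is made *safe* by fixing an outcome $x$ and using the offset $1-\min_a\ell(a,x)$. Its best arm, the *safe arm*, then has loss exactly $1$.

Make all groups safe, and add to their offsets the losses of a $K$-armed bandit. The bandit lower bound $\frac1{20}\min\{T,\sqrt{KT}\}$ of [ACFS02] gives
$$R(T)\ge R^{\rm obl}(T)\ge D/20. \tag{7}$$

It remains to prove $\mathcal M_T(r^+)\le8R(T)$. Fix $\bar R>R(T)$ and an algorithm $\mathcal A$ with worst-case regret at most $\bar R$. Fix $T_1,\dots,T_K$ attaining $\mathcal M_T(r^+)$, and number the groups so that $r_1^+(T_1)$ is the smallest term.

Put $u=2\bar R/T$. For $k\ge2$, let
$$\alpha_k=\max_{0\le n\le T}\big(r_k^+(n)-un\big),$$
and let $N_k$ attain this maximum. We will show that $\sum_{k\ge2}\alpha_k\le2\bar R$.

**The adversary.** Group $1$ is safe. For each $k\ge2$, independently draw an adversary $\omega_k$ and a comparator $\pi_k$ from the prior of Lemma 6(b) for $G_k^+$, with horizon $N_k$ and slack $\delta$.

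We maintain a virtual play of $G_k^+$ against $\omega_k$. At a virtual step, let $p$ be the price and $x$ the outcome. Conditionally on the virtual history, including $p$, let $e(a)$ be the expected regret of move $a$ against $\pi_k$ in this step. Let $W$ be the conditional probability that $\pi_k\ne\text{pass}$. There are three cases.

- If some move has $e(a)<u$, make the first such move in the virtual play. This takes no real time.
- Otherwise the group is *waiting*. Then $W>0$, because $e(\text{pass})\ge u>0$. In every real round it uses the outcome $x$ and the offset $1-p'$, where
$$p'=p-\frac{e(\text{pass})-u}W .$$
When $\mathcal A$ pulls an arm of this group, that arm is played in the virtual game, which then advances.
- After $N_k$ virtual steps the group is *finished*. If $\pi_k$ is an arm, it uses independent outcomes from $\nu_{\pi_k}$, with the offset that gives $\pi_k$ mean loss $1$. If $\pi_k$ is pass, it becomes safe.

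In a waiting group, $e(\text{pass})=\mathbb E[(p-\ell_k(\pi_k,x))\mathbf 1\{\pi_k\ne\text{pass}\}]$, where expectations are conditional on the virtual history. Hence
$$\mathbb E\big[(p'-\ell_k(\pi_k,x))\mathbf 1\{\pi_k\ne\text{pass}\}\big]=u. \tag{8}$$
In particular $0\le p'\le p\le1$, so the offset is legal. Every arm $a$ of the group has expected loss in excess of $1$ equal to
$$\mathbb E\ell_k(a,x)-p'=e(a)-e(\text{pass})+\frac{e(\text{pass})-u}W\ge e(a)-u\ge0. \tag{9}$$

These formulas remain valid if we also condition on the real history, the other virtual histories, and the player's current move. Indeed, until group $k$ finishes, all of these depend on $(\omega_k,\pi_k)$ only through its virtual history.

Let $Y$ be the expected total loss of $\mathcal A$ minus $T$. Let $Y_k$ be the expected sum of $e(a)-u$ over pulls of group $k$ while it is waiting. Safe and finished groups have no arm of mean loss below $1$. So (9), together with the regret bound against the safe arm of group $1$, gives
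$$0\le\sum_{k\ge2}Y_k\le Y\le\bar R. \tag{10}$$
Let $U_k$ be the event that group $k$ is still waiting when the real game ends.

**Lemma 9.** $\Pr[U_k]\le1/2$.

*Proof.* Use as comparator the arm $\pi_k$ of group $k$, or the safe arm of group $1$ if $\pi_k$ is pass. This comparator is drawn before play, so the regret against it is at most $\bar R$.

By (8), its conditional mean loss is $1-u$ in every round in which group $k$ is waiting. It is $1$ in all other rounds. On $U_k$, the group waits in all $T$ rounds. Hence $Y+uT\Pr[U_k]\le\bar R$. The claim follows from $Y\ge0$ and $uT=2\bar R$. ∎

**Lemma 10.** $Y_k\ge\alpha_k(1-\Pr[U_k])-\delta$.

*Proof.* We construct a player for $G_k^+$ with horizon $N_k$. It simulates $\mathcal A$ and all other groups, and makes the virtual moves described above. It can do so because $e$ and $p'$ are determined by the prior and its own history.

If the simulated real game ends with $n'>0$ virtual steps left, it switches to an optimal algorithm for horizon $n'$. Given the history, those steps have expected regret at most $r_k^+(n')\le\alpha_k+un'$.

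By the choice of prior, this player's expected regret minus $uN_k$ is at least $\alpha_k-\delta$. In this quantity, the steps taking no real time contribute at most $0$. The steps caused by pulls contribute $Y_k$. The final steps contribute at most $\alpha_k\Pr[U_k]$. ∎

Combining the two lemmas with (10) and letting $\delta\to0$ gives $\sum_{k\ge2}\alpha_k\le2\bar R$. Therefore
$$\mathcal M_T(r^+)\le2\sum_{k\ge2}r_k^+(T_k)\le2\Big(uT+\sum_{k\ge2}\alpha_k\Big)\le8\bar R .$$
Letting $\bar R\downarrow R(T)$ completes the proof of Theorem 1. ∎

### 4.2 Tight Bounds for Specific Groups

*Proof of Corollary 3.* Part 1 follows from Theorems 1 and 2, since $\sum_k\sqrt{T_k}\le D$.

For part 2, let $g_k(n)=\min\{n,d_k^{1-\gamma}n^\gamma\}$ and $d=\sum_kd_k$. Then $\sum_{s\le n}g_k(s)/s\le2g_k(n)$, so part 1 applies. Hölder's inequality gives
$$\mathcal M_T(g)\le\min\{T,d^{1-\gamma}T^\gamma\},$$
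and the right side is at least $D$. For a matching lower bound, take $T_k=\lfloor Td_k/d\rfloor$ if $T\ge2d$. Otherwise take integers $T_k\le3d_k$ summing to $T$.

For part 3, write the loss vectors of a group as $\frac12\mathbf 1+v$ with $v\in V=-V$. Its sequential Rademacher complexity is
$$\mathfrak R(n)=\sup\ \mathbb E\max_a\sum_{t\le n}\epsilon_tv_t(a),$$
where the $\epsilon_t$ are independent signs and the supremum is over predictable $V$-valued sequences. It is known that $r(n)\le2\mathfrak R(n)$ [RST15]. The losses $\frac12\mathbf 1-\epsilon_tv_t$ show that $r(n)\ge\mathfrak R(n)$.

We verify the growth condition by the standard block argument (cf. [BPS09]). Given $s\le n$, repeat each vector of a length-$s$ predictable sequence $\lfloor n/s\rfloor$ times. Use the signs of the block sums, with ties broken at random, to select later vectors. These signs are independent of the absolute block sums. By the inequalities of Jensen and Khintchine,
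$$\mathfrak R(n)\ge\sqrt{\lfloor n/s\rfloor/2}\ \mathfrak R(s)\ge\tfrac12\sqrt{n/s}\ \mathfrak R(s).$$
Thus $\sum_{s\le n}r(s)/s\le8\mathfrak R(n)$, and part 1 applies.

For part 4, a binary class of Littlestone dimension $d$ with the zero-one loss has $\mathfrak R(n)=\Theta(\min\{n,\sqrt{dn}\})$ [BPS09, ABD+21]. Apply part 3 and the calculation in part 2. Groups with $d=0$ contribute only through $D$. ∎

## 5 Regret against Oblivious Adversaries

### 5.1 A Lower Bound from Testing

Call a group *$(\varepsilon,n)$-hard* if there are a number $\mu\in[0,1]$, a law $\nu_0$ on outcomes, and a randomly chosen law $\nu_\theta$ such that:

- under $\nu_0$, every arm has mean loss at least $\mu$;
- under each $\nu_\theta$, some arm has mean loss at most $\mu-\varepsilon$;
- for every procedure making at most $n$ pulls with i.i.d. outcomes, the transcript law under $\nu_0$ is within total variation $1/4$ of the transcript law under $\nu_\theta$ averaged over $\theta$.

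Let $\chi(n)$ be the supremum of $\varepsilon n$ over such $\varepsilon\ge0$. The next lemma extends the argument of [CHZ23], which uses one null instance for all groups. The offsets allow different groups to have different gaps.

**Lemma 11.** $R^{\rm obl}(T)\ge\mathcal M_T(\chi)/48$.

*Proof.* Fix an algorithm with regret at most $\bar R$ against oblivious adversaries. Fix a maximizing allocation $(T_k)$, and make a group with the smallest term safe. For each other group, take an $(\varepsilon_k,T_k)$-hard family and the offset $1-\mu_k+\varepsilon_k/2$.

Let $Z_k$ count the pulls of group $k$, and let $\mathbb E_0$ refer to the instance in which all these groups use $\nu_0$. Comparison with the safe arm gives
$$\sum_k\varepsilon_k\,\mathbb E_0Z_k\le2\bar R .$$
So the groups with $\mathbb E_0Z_k\ge T_k/8$ satisfy $\sum\varepsilon_kT_k\le16\bar R$.

Now suppose $\mathbb E_0Z_k<T_k/8$. The event $Z_k\le T_k/2$ then has probability at least $3/4$. It can be decided using at most $T_k$ pulls of group $k$. It therefore has probability at least $1/2$ when group $k$ alone is switched to $\nu_\theta$.

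In that instance, every pull outside group $k$ has gap at least $\varepsilon_k/2$ to the best arm, and no pull has a negative gap. Hence $\bar R\ge\varepsilon_kT/8$. These groups satisfy $\sum\varepsilon_kT_k\le8\bar R$.

The two sums total at most $24\bar R$, and omitting the safe group lost a factor of at most two. ∎

*Proof of Theorem 4.* By Corollary 3, Lemma 11 and (7), it suffices to show that a box group has $\mathfrak R(n)=O(\rho(n))$ and $\chi(n)\ge\rho(n)/4$.

For the first claim, consider $\sum_t\epsilon_tv_t(j)$. If $\sigma_jn\le\rho(n)$, this sum is at most $\rho(n)$. Otherwise $\sigma_j\sqrt{n\log(j+1)}\le\rho(n)$. Azuma's inequality then bounds the probability that the sum exceeds $y\rho(n)$ by $(j+1)^{-2y^2}$. Sum over $j$ and integrate over $y\ge1$.

For the second claim, let $j$ attain $\rho(n)$ and put $\kappa=\min\{1,\sqrt{\log(j+1)/n}\}$. Under $\nu_0$, the first $j$ arms have losses $(1\pm\sigma_j)/2$ with independent fair signs, and the others have loss $1/2$. Under $\nu_\theta$, with $\theta$ uniform in $[j]$, the sign of arm $\theta$ has mean $-\kappa/2$. The gap is $\varepsilon=\sigma_j\kappa/4$, so $\varepsilon n=\rho(n)/4$.

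For $n$ full observations, the chi-square divergence of the mixture from the null is
$$\frac{(1+\kappa^2/4)^n-1}j\le\frac{(j+1)^{1/4}-1}j\le\frac14 .$$
Total variation is at most half the square root of this divergence, hence at most $1/4$. ∎

### 5.2 Groups for Which Adaptivity Is Necessary

*Proof of Theorem 5.* For an integer $w\ge2$, let $K=w^5$ and $T=K^2$. Each group consists of the thresholds $\theta\in[2^K]$, with full feedback. An outcome is a pair $(x,y)\in[2^K]\times\{0,1\}$, and the loss is
$$y+(1-2y)\mathbf 1\{x\ge\theta\}.$$
The Littlestone dimension is $K$, so Corollary 3 gives $R(T)=\Omega(T)$.

Now fix an oblivious sequence, and split time into $w^2$ blocks of length $L=w^8$. In each round, with probability $1/w$, explore a uniformly random group.

Let $v_b(k)\in[0,3]$ be the smallest average loss, including offsets, of an arm of group $k$ in block $b$. Estimate each arm's average by importance weighting of the exploration rounds. Let $\hat v_b(k)$ be the smallest estimate in group $k$, clipped to $[0,3]$.

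Fix $b$ and $k$. The variables $\xi_t=Kw\,\mathbf 1\{k\text{ is explored at }t\}-1$ are independent and centred, with variance at most $Kw$. The estimation error of arm $\theta$ is
$$\frac1L\sum_t\xi_t(c_t+y_t)+\frac1L\sum_{t:\,x_t\ge\theta}\xi_t(1-2y_t).$$
After sorting the rounds by $x_t$, the second term is a partial sum of independent centred variables. Doob's inequality gives
$$\mathbb E|\hat v_b(k)-v_b(k)|\le5\sqrt{Kw/L}=5/w .$$

Before block $b$, choose a group $k_b$ by running Hedge on the vectors $\hat v_1,\dots,\hat v_{b-1}$. Hedge has regret $O(w\sqrt{\log K})$ over the $w^2$ blocks [CL06], and $k_b$ is independent of $\hat v_b$. So for every $k$,
$$\mathbb E\sum_bv_b(k_b)\le\sum_bv_b(k)+O(w\sqrt{\log K}).$$

In the non-exploration rounds of block $b$, run a fresh $L$-copy on group $k_b$. By Lemma 7, the expected loss in this block is at most
$$L\,\mathbb Ev_b(k_b)+O(\sqrt{KL})+3L/w.$$
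Every arm of group $k$ has total loss at least $L\sum_bv_b(k)$. The regret is therefore $O(w^9\sqrt{\log K})=O(T^{9/10}\sqrt{\log T})$. ∎
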